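# Phase Exponents Set the Sample Size: Recovery Thresholds between Gradient Descent and Muon in Deep Matrix Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral optimizers weaken the mechanism that leads gradient descent (GD) to low-rank solutions. We determine what this costs in data. We study the flows that raise the singular values of each layer gradient to a power $\theta\in[0,1]$, which connect ideal Muon ($\theta=0$) to GD ($\theta=1$). They train a depth $L$ factorization on $m$ Gaussian measurements of a $d\times d$ matrix, from a vanishing initialization that does not depend on the data. The sample threshold is $m_\star=d^{e}$, where $e$ is $3-2L\theta/(1+\theta)$ clipped to $[1,2]$. Below it, the flow fits the data while the learned matrix tends to zero. When $e<2$, above it the flow stopped at small training error recovers every rank one target. When $1<e<2$, it recovers targets of any fixed rank, and we compute the exact learning curve across the transition for rank one. The two ends of this law are the boundaries of known phase laws for singular modes: $e=1$ exactly when the birth time of a small mode diverges, and $e=2$ exactly when unsupported modes decay exponentially or faster. The main tool is a monotone quantity for the squared loss that requires neither balance nor alignment.

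## 1 Introduction

Gradient descent on a product of matrices can recover a low-rank target from far fewer measurements than the target has entries (Li et al., 2018; Stöger & Soltanolkotabi, 2021). Many newer optimizers reshape the spectrum of each layer gradient. Muon sets its singular values to one (Jordan et al., 2024), and several recent methods raise them to a fractional power (Qi et al., 2026; Dong & Sawin, 2026; Massena et al., 2026). These updates accelerate weak modes, whose slow growth is the source of the low-rank bias.

Sabanayagam & Lucey (2026) describe such effects through three exponents, which govern the *birth*, *saturation* and *decay* of a singular mode. Their laws hold for balanced factors aligned with a fully observed target. In that setting every successful optimizer ends at the same matrix. A bias has statistical consequences when many matrices fit the data, which leads to the question:

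> *Do the phase exponents of an optimizer determine which solution it selects, and how many measurements it needs?*

We show that they do for the family of spectral powers. The obstacle is that random measurements do not commute, so singular directions rotate during training. The conservation laws that control this rotation for GD do not carry over to nonlinear spectral updates. Our approach compares the decrease of the loss with the length of the parameter path, measured in the norm of the optimizer. **Our contributions** are:

**(1) A framework for solution selection.** For general linear measurements, we show that the flow reaches an explicit loss level before a certain Schatten norm of the product exceeds that of the best interpolant. The order of this norm depends on both the optimizer and the depth.

**(2) A sample law for every power and depth.** For Gaussian measurements we identify the threshold $m_\star$. Every exponent between $d$ and $d^2$ occurs. The birth exponent marks one end of this range and the decay exponent marks the other.

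**(3) The exact transition.** In the intermediate regime, we find the interpolant selected for a rank one target at every ratio $m/m_\star$.

## 2 Related Work

**Optimizer geometry and implicit bias.** In classification, a smoothed normalized margin of a homogeneous network increases under gradient flow (Lyu & Li, 2020) and under steepest descent (Tsilivis et al., 2025). Gronich & Vardi (2026) obtain margin characterizations for Muon and Adam. Our monotone quantity is a squared loss analogue of this margin, and it uses the same homogeneity identity. Directional convergence near a small initialization is studied for gradient flow by Kumar & Haupt (2024).

**Dynamics of matrix sensing.** The low-rank bias of GD is analyzed by Arora et al. (2019) and Li et al. (2021). At depth two, GD has recovery guarantees at every rank (Li et al., 2018; Stöger & Soltanolkotabi, 2021). For Muon, Kang et al. (2026), Dragutinović et al. (2026) and Rhee et al. (2026) establish nearly uniform mode growth. Beneventano et al. (2026) study a polar flow projected onto the interpolating set. Long (2026) computes the rank with which Newton–Schulz dynamics leave the origin. Singh (2026) shows empirically that recovery depends on how an update transforms singular values. To our knowledge, no sample threshold was known for any power $0<\theta<1$.

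**Minimum norm interpolation.** The number $m_\star$ is the Dvoretzky dimension of a Schatten class (Figiel et al., 1977), which also governs its Gelfand widths (Hinrichs et al., 2020). It is known that minimum norm interpolants can shrink the signal (Muthukumar et al., 2020), and that the order of the norm controls their error (Donhauser et al., 2022). Those results concern convex programs. Here we prove that an unregularized nonconvex flow obeys such a threshold.

## 3 Preliminaries

**Notations.** We write $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for singular values and $\|X\|_\nu$ for the Schatten $\nu$-norm, with $\|\cdot\|_F=\|\cdot\|_2$ and $\|\cdot\|_{\rm op}=\|\cdot\|_\infty$. The Euclidean norm of a vector is $|z|$.

**Deep matrix sensing.** Let $L\ge2$, let $\Theta=(W_1,\dots,W_L)$ consist of $d\times d$ matrices, and let $W=W_L\cdots W_1$. We observe $y=\mathcal A(M)$, where $\mathcal A(X)_j=\langle S_j,X\rangle$ for $j\le m$. Put
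$$Y=|y|,\qquad \rho=|y-\mathcal A(W)|,\qquad \mathcal L=\rho^2/2,\qquad G=\mathcal A^*(\mathcal A(W)-y).$$
The layer gradients are $H_\ell=B_\ell^\top GA_\ell^\top$, where $A_\ell=W_{\ell-1}\cdots W_1$ and $B_\ell=W_L\cdots W_{\ell+1}$. For $\eta\in(0,1)$, let $\tau_\eta$ be the first time at which $\rho\le\eta Y$.

**Optimizer conventions.** For $\theta\in[0,1]$ we study
$$\dot W_\ell=-\psi(H_\ell),\qquad \psi(U\Sigma V^\top)=U\Sigma^\theta V^\top. \tag{1}$$
For $\theta=0$, $\psi(H)$ may be any subgradient of the nuclear norm at $H$. It is the polar factor when $H$ is invertible. A solution is an absolutely continuous curve that satisfies (1) almost everywhere and stops if the loss reaches zero. Solutions exist by Peano's theorem and its version for convex differential inclusions. They need not be unique, and all our statements hold for every solution.

**Phase exponents.** For a balanced, aligned and fully observed mode with target $\mu$, the reduction of Sabanayagam & Lucey (2026) gives
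$$\dot\sigma=L\sigma^{\alpha_{\rm b}}|\mu-\sigma|^{\gamma}\operatorname{sign}(\mu-\sigma).$$
The birth, saturation and decay exponents of (1) are therefore
$$\alpha_{\rm b}=(1+\theta)(1-1/L),\qquad \gamma=\theta,\qquad \alpha_{\rm d}=\alpha_{\rm b}+\gamma.$$
Birth from a vanishing seed takes divergent time exactly when $\alpha_{\rm b}\ge1$. Decay is at least exponential exactly when $\alpha_{\rm d}\le1$. Define
$$p=1+\frac1\theta,\qquad \kappa=1-\theta(L-1)=L(1-\alpha_{\rm b}),\qquad P=\max\Big\{1,\frac pL\Big\}.$$
The conjugate exponent of $P$ is
$$Q=\frac{1+\theta}{\kappa}=1+\frac{\gamma}{1-\alpha_{\rm b}}\quad\text{if }\alpha_{\rm b}<1,\qquad Q=\infty\quad\text{otherwise}.$$
Note that $Q-2$ has the same sign as $\alpha_{\rm d}-1$. We measure parameters and gradients by
$$N(\Theta)=\Big(\frac1L\sum_\ell\|W_\ell\|_p^p\Big)^{1/p},\qquad N_*=\Big(\frac1L\sum_\ell\|H_\ell\|_{1+\theta}^{1+\theta}\Big)^{1/(1+\theta)},$$
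where $N$ is a maximum when $p=\infty$. The following relations are proved in App. A.

**Proposition 1 (Energy relations).** *Every solution exists for all time and satisfies*
$$\|W\|_P\le N(\Theta)^L,\qquad |\langle G,W\rangle|\le N_*\,N(\Theta), \tag{2}$$
$$-\dot{\mathcal L}=LN_*^{1+\theta}\ge LN_*\,N(\dot\Theta), \tag{3}$$
$$N(\Theta(t))\le N(\Theta(0))+(\mathcal L_0/L)^{1/p}\,t^{1/(1+\theta)}, \tag{4}$$
*where $\mathcal L_0$ is the initial loss.*

## 4 A Common Framework for Solution Selection

This section is deterministic. Let $\Gamma=\mathcal A^*(y)$, with singular values $s_1\ge\cdots\ge s_d$.

**Assumption 1 (Vanishing initialization).** $W_L(0)=0$ and $W_\ell(0)=\varepsilon O_\ell$ for $\ell<L$, where the $O_\ell$ are arbitrary orthogonal matrices and $\varepsilon>0$ is small.

A zero output factor is used in LoRA (Hu et al., 2022) and in the deep linear analysis of Wu et al. (2019). This initialization is unbalanced and contains no information about $M$.

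**Assumption 2 (Nondegenerate data).** $s_1>s_2$ and $s_d>0$.

The first step identifies the direction in which the flow leaves the origin. By (2), we always have $\langle\Gamma,W\rangle\le\|\Gamma\|_QN(\Theta)^L$. The flow nearly attains equality.

**Lemma 1 (Birth along the extremal direction).** *Under Assumptions 1 and 2, for every $\zeta>0$ there is $C$ with the following property. For all small $\varepsilon$, there is a time $t_\varepsilon$ such that $N(\Theta(t))\le C\varepsilon$ on $[0,t_\varepsilon]$, $\Theta(t_\varepsilon)\ne0$, and*
$$\langle\Gamma,W(t_\varepsilon)\rangle\ge(1-\zeta)\|\Gamma\|_Q\,N(\Theta(t_\varepsilon))^L.$$

To continue beyond the origin, define
$$K=\max_{\|X\|_P\le1}|\mathcal A(X)|=\max_{|z|=1}\|\mathcal A^*(z)\|_Q,\qquad \chi=\frac{\|\Gamma\|_Q}{KY}\in(0,1].$$
Thus $\chi$ measures how close the labels are to an extremal direction of $\mathcal A^*$. Let $\mathrm{OPT}=\min\{\|X\|_P:\mathcal A(X)=y\}$, and note that $\mathrm{OPT}\ge Y/K$.

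**Theorem 1 (Fitting within the optimal norm).** *Under Assumptions 1 and 2, let $\sqrt{1-\chi^2}<\eta<1$. For all small $\varepsilon$, the time $\tau_\eta$ is finite and*
$$\|W(t)\|_P\le N(\Theta(t))^L\le Y/K\le\mathrm{OPT}\qquad\text{for all }t\le\tau_\eta.$$

If every possible gradient $G$ has many large singular values, the flow finishes with little further motion.

**Proposition 2 (Saturation at an interpolant).** *Let $\alpha_{\rm b}<1$, and suppose that for some $c>0$,*
$$\sigma_{\lceil3d/4\rceil}(\mathcal A^*(z))\ge cKd^{-1/Q}|z|\qquad\text{for all }z\in\mathbb R^m. \tag{5}$$
*There are $\eta_0,C>0$, depending only on $c,L,\theta$, with the following property. Suppose $\eta\le\eta_0$, $\tau_\eta<\infty$ and $N(\Theta(\tau_\eta))^L\le Y/K$. Then the loss reaches zero in finite time, and $N(\Theta(t))^L\le e^{C\eta}Y/K$ for all $t\ge\tau_\eta$.*

The proofs are in App. B and C.

## 5 Optimizer Specific Sample Laws

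**Assumption 3 (Gaussian measurements).** The entries of $S_1,\dots,S_m$ are independent $\mathcal N(0,1/m)$ variables. The target is deterministic, with $\|M\|_F=1$.

**Order of limits.** We fix $L$, $\theta$ and $\eta$. We send $\varepsilon\to0$ first, and then $d,m\to\infty$. Precisely, an assertion about the flow means that, with probability tending to one, there is $\varepsilon_0>0$ such that it holds for all $\varepsilon<\varepsilon_0$. The cutoff may depend on the data. A quantity is $o(1)$ if, in this sense, its absolute value is below each fixed positive number.

Set
$$m_\star=\min\{d^2,\ d^{1+2/Q}\},\qquad c_Q=\frac1\pi\int_0^2x^Q\sqrt{4-x^2}\,dx.$$

**Theorem 2 (Optimizer sample laws).** *Under Assumptions 1 and 3, the following hold for every $\eta\in(0,1)$.*

**(a) Memorization.** *Let $m/m_\star\to0$, with any target. Then $\tau_\eta<\infty$ and $\sup_{t\le\tau_\eta}\|W(t)\|_F=o(1)$. If $\alpha_{\rm b}<1$, the flow stops at an interpolant $W_\infty$ in finite time, and*
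$$\sup_{t\ge0}\|W(t)\|_F=o(1),\qquad \|W_\infty\|_P=(1+o(1))\,\mathrm{OPT}.$$

**(b) Transition.** *Let $\alpha_{\rm b}<1<\alpha_{\rm d}$, let $M$ have rank one, and let $m/m_\star\to\lambda\in(0,\infty)$. The flow stops at an interpolant in finite time, $\|W_\infty\|_P=(1+o(1))\,\mathrm{OPT}$, and*
$$\Big\|W_\infty-\frac{M}{1+c_Q\lambda^{-Q/2}}\Big\|_F=o(1).$$

**(c) Recovery.** *Let $\alpha_{\rm d}\ge1$ and $m/m_\star\to\infty$. Suppose either that $M$ has rank one, or that $\alpha_{\rm b}<1$ and $M$ has fixed nonzero singular values $\mu_1\ge\cdots\ge\mu_r$. Then $\tau_\eta<\infty$ and*
$$\|W(\tau_\eta)-M\|_F=\eta+o(1).$$

The proof is in App. D–F. The three regimes are as follows.

| Phase exponents | Birth time | Decay | Threshold $m_\star$ | Example |
|---|---|---|---|---|
| $\alpha_{\rm b}\ge1$ | Divergent | Algebraic | $d$ | GD |
| $\alpha_{\rm b}<1<\alpha_{\rm d}$ | Finite | Algebraic | $d^{\,1+\frac{2(1-\alpha_{\rm b})}{1-\alpha_{\rm b}+\gamma}}$ | $\theta=\frac12$, $L=2$ gives $d^{5/3}$ |
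| $\alpha_{\rm d}\le1$ | Finite | Exponential or finite | $d^2$ | Muon at every depth |

**Interpretation of Theorem 2.** The following heuristic explains the exponent. With few measurements, no mode is unsupported: sampling noise gives about $d$ modes a target of size $\delta=\sqrt{d/m}$. If $\alpha_{\rm b}<1$, such a mode reaches amplitude $\delta^{\gamma/(1-\alpha_{\rm b})}=\delta^{Q-1}$ in the time needed to learn the signal. Together these modes explain a fraction $d\delta^Q$ of the labels. Below $m_\star$ they remove the residual before the signal has grown.

> *Within this family, the optimal order of $d$ measurements suffices for rank one recovery exactly when there is a birth barrier. Without a barrier, a polynomial saving over $d^2$ remains as long as decay is algebraic.*

Under full observation, fast removal of unsupported modes appears to compensate for their fast emergence. Part (a) shows that it does not do so in sensing. An optimizer with $\alpha_{\rm d}\le1$ predicts no better than zero for every $m=o(d^2)$, at every stopping time. This is the widest possible range of orders, since $d^2$ measurements determine $M$.

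> *Within this family, the optimizers that remove unsupported modes exponentially or faster are exactly those that need order $d^2$ measurements for a rank one target.*

**Role of depth.** In the intermediate regime the exponent of $m_\star$ equals $3-2L\theta/(1+\theta)$. For $\theta=1/4$, depths $2,3,4,5$ give the thresholds $d^2,d^{9/5},d^{7/5},d$. Every positive power reaches the linear threshold once $L\ge1+1/\theta$, while depth never lowers the threshold of ideal Muon. As an instance of (b), take $\theta=1/3$ and $L=3$. Then $Q=4$, $c_4=2$, and $W_\infty\approx M/(1+2d^3/m^2)$.

**Scope.** When $\alpha_{\rm b}\ge1$, we prove recovery only for rank one. Part (c) concerns a stopping rule based on the training error, and we do not control $t\to\infty$ there. The cutoff $\varepsilon_0$ is not quantified. Failure in (a) refers to the prediction error of $W$ itself, and does not exclude extracting $M$ by post-processing. We do not treat other initializations, momentum, coordinate-wise updates or accumulated preconditioners. Finite steps can also matter: Singh (2026) observes recovery by Muon with large steps and long annealing.

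## 6 Conclusion

For spectral powers, the phase exponents of a single aligned mode determine the sample threshold of a problem with no alignment. They do so through one Schatten norm, whose order $P$ combines the optimizer with the depth. Lowering $\theta$ raises this order and adding layers lowers it, so the two can be traded at an explicit statistical rate. It remains open whether optimizers whose exponents change during training, such as cumulative Shampoo, obey a comparable law.

## A Energy Relations

**Proof of Proposition 1.** If $p\ge L$, Hölder's inequality for Schatten norms gives $\|W\|_{p/L}\le\prod_\ell\|W_\ell\|_p$. If $p<L$, it gives $\|W\|_1\le\prod_\ell\|W_\ell\|_L\le\prod_\ell\|W_\ell\|_p$. The last product is at most $N(\Theta)^L$ by the AM–GM inequality. Next, $\langle G,W\rangle=\langle H_\ell,W_\ell\rangle$ for each $\ell$. Averaging over $\ell$ and applying Hölder's inequality with exponents $1+\theta$ and $p$ completes (2).

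The chain rule gives $-\dot{\mathcal L}=\sum_\ell\langle H_\ell,\psi(H_\ell)\rangle=LN_*^{1+\theta}$. For $\theta>0$, the identity $\theta p=1+\theta$ gives $N(\dot\Theta)=N_*^\theta$. For $\theta=0$, we have $N(\dot\Theta)\le1$. This proves (3), and also (4) for $\theta=0$.

For $\theta>0$, we obtain $\int_0^tN(\dot\Theta)^p\le\mathcal L_0/L$, and Hölder's inequality in time gives (4). The bound (4) rules out blow-up in finite time. ∎

## B Birth from Vanishing Initialization

We prove Lemma 1. Constants in this section may depend on the data.

**Choice of bases.** Write $\Gamma=U\operatorname{diag}(s_i)V^\top$. Replace $W_\ell$ by $R_\ell^\top W_\ell R_{\ell-1}$, where $R_0=V$, $R_\ell=O_\ell\cdots O_1V$ for $0<\ell<L$, and $R_L=U$. Rotate the measurements accordingly. This preserves (1), so we may assume that $O_\ell=I$ and $\Gamma=\operatorname{diag}(s_i)$.

Set $X_\ell(u)=\varepsilon^{-1}W_\ell(\varepsilon^\kappa u)$. With $A_\ell,B_\ell$ now formed from the matrices $X_k$,
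$$X_\ell'=\psi(B_\ell^\top\Gamma_\varepsilon A_\ell^\top),\qquad \Gamma_\varepsilon=\Gamma-\varepsilon^L\mathcal A^*\mathcal A(X_L\cdots X_1). \tag{6}$$

**The diagonal solution.** At $\varepsilon=0$, (6) has the solution $\bar X_\ell=\operatorname{diag}(a_i)$ for $\ell<L$ and $\bar X_L=\operatorname{diag}(b_i)$, where
$$a_i'=(s_ia_i^{L-2}b_i)^\theta,\qquad b_i'=(s_ia_i^{L-1})^\theta,\qquad a_i(0)=1,\quad b_i(0)=0.$$
It is given by $a_i^{1+\theta}=1+b_i^{1+\theta}$ and
$$\int_0^{b_i(u)}(1+v^{1+\theta})^{-(1-\kappa)/(1+\theta)}\,dv=s_i^\theta u.$$
The integrand is asymptotic to $v^{\kappa-1}$. There are two cases.

If $\kappa>0$, then $a_i\sim b_i\sim(\kappa s_i^\theta u)^{1/\kappa}$. After normalization, all layers converge to the same matrix $\operatorname{diag}(w_i)$, with $w_i^L\propto s_i^{Q-1}$.

If $\kappa\le0$, the integral grows logarithmically or stays bounded. Since $s_1>s_2$ and $\theta>0$, we get $b_1\to\infty$ and $b_i/b_1\to0$ for $i>1$ at the end of the existence interval. After normalization, all layers converge to $e_1e_1^\top$.

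In both cases the limit satisfies $\langle\Gamma,W\rangle=\|\Gamma\|_QN^L$. Hence $\bar X$ satisfies the inequality of Lemma 1, with $\zeta/2$ in place of $\zeta$, at some time $T$ in its existence interval.

**Tracking.** It remains to prove that, for each $T$ in that interval,
$$X(u)=\bar X(u)+O(\varepsilon^L)\qquad\text{uniformly on }[0,T]. \tag{7}$$
The lemma then follows with $t_\varepsilon=\varepsilon^\kappa T$.

The map $\psi$ is smooth on invertible matrices, but the hidden layer gradients vanish at $u=0$. We therefore use $\tilde X_L(u)=X_L(u)/u$. This is the time average of $\psi(\Gamma_\varepsilon A_L^\top)$, and it extends continuously to $u=0$ with the invertible value $\psi(\Gamma)$. For $\ell<L$, the right side of (6) equals $u^\theta$ times the same expression with $\tilde X_L$ in place of $X_L$. Along the diagonal solution, $(\bar X_1,\dots,\bar X_{L-1},\bar X_L/u)$ stays in a compact set of invertible tuples.

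Let $D(u)$ be the largest deviation of $X_1,\dots,X_{L-1}$ from the diagonal solution up to time $u$. Let $\tilde D(u)$ be the corresponding deviation of $\tilde X_L$. While both are below a small constant, smoothness gives
$$\tilde D(u)\le C(D(u)+\varepsilon^L),\qquad D(u)\le C\int_0^u(D+\tilde D+\varepsilon^L).$$
By Grönwall's inequality both are $O(\varepsilon^L)$. For small $\varepsilon$ they never reach that constant, which proves (7). ∎

## C Fitting and Saturation

### C.1 Proof of Theorem 1

Choose $0<\chi_1<\chi_2<\chi$ with $1-\chi_1^2\le\eta^2$, and apply Lemma 1 with $1-\zeta=\chi_2/\chi$. For $t\ge t_\varepsilon$, define
$$\Lambda(t)=N(\Theta(t_\varepsilon))+\int_{t_\varepsilon}^tN(\dot\Theta),\qquad x=K\Lambda^L,\qquad f=Y^2-\rho^2=2\langle\Gamma,W\rangle-|\mathcal A(W)|^2.$$
Then $x$ is positive and nondecreasing. Also $N(\Theta)\le\Lambda$, so $|\mathcal A(W)|\le x$ by (2).

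**A monotone quantity.** By (2),
$$2N_*\Lambda\ge-2\langle G,W\rangle=f-|\mathcal A(W)|^2\ge f-x^2. \tag{8}$$
Combining this with (3) gives $\dot f\ge2LN_*\dot\Lambda\ge(f-x^2)\dot x/x$. Equivalently,
$$\frac{d}{dt}\Big(\frac fx+x\Big)\ge0.$$
At time $t_\varepsilon$, Lemma 1 gives $f\ge2\chi_2Yx-x^2$. Therefore
$$f\ge2\chi_2Yx-x^2\qquad\text{for all }t\ge t_\varepsilon. \tag{9}$$

**Reaching the loss level.** For small $\varepsilon$, we have $KN(\Theta)^L<\chi_1Y$ on $[0,t_\varepsilon]$. While $x\le\chi_1Y$, (9) gives
$$f-x^2\ge2x(t_\varepsilon)(\chi_2-\chi_1)Y>0.$$
By (8) and (3), the loss then decreases at a rate bounded away from zero. So $x$ reaches $\chi_1Y$ in finite time. At that time, (9) gives $\rho^2\le(1-\chi_1^2)Y^2\le\eta^2Y^2$. Up to that time, $N(\Theta)^L\le Y/K$. ∎

### C.2 Proof of Proposition 2

Let $k=\lceil3d/4\rceil$ and $j=\lceil d/2\rceil$. Applying (5) to $z=y$ gives $\sum_{i\ge j}s_i^Q\ge(d/4)s_k^Q\ge(cKY)^Q/4$. Since $\|\Gamma\|_Q\le KY$, there is $c_1=c_1(c,Q)>0$ such that
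$$\Big(\sum_{i<j}s_i^Q\Big)^{1/Q}\le(1-3c_1)KY.$$
Put $\Lambda(t)=(Y/K)^{1/L}+\int_{\tau_\eta}^tN(\dot\Theta)$, so that $N(\Theta)\le\Lambda$. Take $\eta\le c_1$, and work on the interval where $\Lambda^L\le(1+c_1)Y/K$.

**The product has many large singular values.** The residual is nonincreasing, so $\langle\Gamma,W\rangle\ge(1-\eta)Y^2$. Von Neumann's trace inequality and Hölder's inequality give
$$\langle\Gamma,W\rangle\le\sum_is_i\sigma_i(W)\le(1-3c_1)(1+c_1)Y^2+\sigma_j(W)\,d^{1/P}KY.$$
Hence $\sigma_j(W)\ge c_1d^{-1/P}Y/K$.

**The gradient stays proportional to the residual.** Consider vectors in the top $j$ right singular space of $W$ whose image lies in the top $k$ left singular space of $G$. They form a subspace of dimension at least $j+k-d\ge d/4$. Using (5), we get
$$\|G^\top W\|_1\ge\tfrac d4\,\sigma_k(G)\sigma_j(W)\ge c_2\rho Y,\qquad c_2=cc_1/4.$$
On the other hand, $G^\top W=H_1^\top W_1$, so $\|G^\top W\|_1\le\|H_1\|_{1+\theta}\|W_1\|_p\le LN_*\Lambda$. Thus
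$$LN_*\ge c_2\rho Y/\Lambda. \tag{10}$$

**Conclusion.** By (3) and (10), $-\dot\rho\ge c_2Y\dot\Lambda/\Lambda$ while $\rho>0$. Integrating gives $\Lambda^L\le e^{L\eta/c_2}Y/K$. For small $\eta$, this is strictly below $(1+c_1)Y/K$, so the bound holds for all time.

Finally, (3) and (10) give $-\dot\rho\ge c'\rho^\theta$ for some $c'>0$. Since $\alpha_{\rm b}<1$ forces $\theta<1$, the residual vanishes in finite time. ∎

## D Gaussian Estimates

Assumption 2 holds almost surely, since it fails only on the zero set of a nonzero polynomial in the $S_j$. All limits in this section are in probability. We have $Y\to1$. Put
$$n=\frac{d^{1/2+1/Q}}{\sqrt m},\qquad R=\max\{1,d^{1/Q-1/2}\}.$$
Then $n/R=\sqrt{m_\star/m}$. For every matrix $X$, we have $\|X\|_Q\le R\|X\|_F$ and $\|X\|_F\le R\|X\|_P$.

**Lemma 2.**

1. *If $m/m_\star\to0$, then $\chi\to1$, $K/n$ tends to a positive constant, and $R/K\to0$.*
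2. *In the setting of Theorem 2(b), let $\beta=c_Q\lambda^{-Q/2}$. Then $\chi\to1$, $K^Q\to1+\beta$ and $\|\Gamma-M\|_{\rm op}\to0$.*
3. *If $Q\ge2$ and $m/m_\star\to\infty$, then $\sup_{\|X\|_P\le1}\|\mathcal A^*\mathcal A(X)-X\|_Q\to0$.*
4. *There is $c_0>0$ such that, if $m=o(d^2)$, then with probability tending to one, $\sigma_{\lceil3d/4\rceil}(\mathcal A^*(z))\ge c_0\sqrt{d/m}\,|z|$ for all $z$.*

**Proof.** Let $Z$ be a $d\times d$ matrix with independent $\mathcal N(0,1/m)$ entries. The quarter-circle law and the convergence of the largest singular value give
$$\|Z\|_{\rm op}=(2+o(1))\sqrt{d/m},\qquad \|Z\|_Q=(c_Q^{1/Q}+o(1))\,n,$$
where $c_Q^{1/Q}$ means $2$ if $Q=\infty$. The components of the $S_j$ orthogonal to $M$ are independent of $y$. We can therefore couple $Z$ with the data so that
$$\Gamma/Y=Z+(1+o(1))M. \tag{11}$$

**An upper bound on $K$.** Let $g_0\in\mathbb R$ and $g\in\mathbb R^m$ have independent $\mathcal N(0,1/m)$ entries, independent of everything else. For $|z|=1$ and $\|X\|_P\le1$, consider the processes
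$$\langle z,\mathcal A(X)\rangle+g_0\|X\|_F\qquad\text{and}\qquad\langle Z,X\rangle+\langle g,z\rangle\|X\|_F.$$
They have equal variances. The covariance of the first exceeds that of the second by
$$\tfrac1m(1-\langle z,z'\rangle)(\|X\|_F\|X'\|_F-\langle X,X'\rangle)\ge0.$$
By Slepian's lemma, the maximum of the first is stochastically dominated by the maximum of the second. Hence $K-R|g_0|$ is stochastically dominated by
$$\max_{\|D\|_F\le|g|}\|Z+D\|_Q. \tag{12}$$
Here $g_0\to0$ and $|g|\to1$.

**Part 1.** Both (12) and $\|\Gamma\|_Q/Y$ equal $\|Z\|_Q+O(R)$, and $R=o(n)$. Since $K\ge\|\Gamma\|_Q/Y$, all three claims follow.

**Part 2.** Here $2<Q<\infty$, $\|Z\|_Q^Q\to\beta$ and $\|Z\|_{\rm op}\to0$. By Ky Fan's inequalities, the singular values of $Z+D$ are weakly majorized by $\sigma_i(Z)+\sigma_i(D)$. Splitting at a fixed index $k$ gives
$$\|Z+D\|_Q^Q\le\big(\|D\|_F+k^{1/Q}\|Z\|_{\rm op}\big)^Q+\big(\|Z\|_Q+k^{1/Q-1/2}\|D\|_F\big)^Q.$$
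Letting $d\to\infty$ and then $k\to\infty$ yields $K^Q\le1+\beta+o(1)$.

By (11), $\|\Gamma-M\|_{\rm op}\to0$, so $s_1\to1$. Interlacing under a rank one perturbation gives $\sum_{i\ge2}s_i^Q\to\beta$. Thus $\|\Gamma\|_Q^Q\to1+\beta$, which matches the upper bound on $K$.

**Part 3.** The matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) states that, for any bounded set $\mathcal S$,
$$\mathbb E\sup_{X\in\mathcal S}\big||\mathcal A(X)|-\|X\|_F\big|\le C\,\mathbb E\sup_{X\in\mathcal S}|\langle Z,X\rangle|.$$
For the unit ball of $\|\cdot\|_P$, the right side is $C\,\mathbb E\|Z\|_Q=O(n)\to0$. On this ball $\|X\|_F\le1$, so $|\mathcal A(X)|^2-\|X\|_F^2\to0$ uniformly. Polarization and duality give the claim.

**Part 4.** Let $k=\lceil3d/4\rceil$ and $\phi(X)=(\sum_{i\ge k}\sigma_i(X)^2)^{1/2}$. This is the Frobenius distance to the matrices of rank below $k$, so it is 1-Lipschitz. For a fixed unit vector $z$, the matrix $\sqrt m\,\mathcal A^*(z)$ is standard Gaussian. By the quarter-circle law, the median of $\phi$ at this matrix is at least $3c_0d$ for large $d$, with an absolute $c_0>0$. By Gaussian concentration, $\phi\ge2c_0d$ except with probability $e^{-c_0^2d^2/2}$.

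Take a union bound over a $(c_0/2)$-net of the sphere, which can be chosen with $e^{O(m)}=e^{o(d^2)}$ points. The $d^2\times m$ Gaussian matrix $\sqrt m\,\mathcal A^*$ has norm at most $2d$ with probability tending to one. So $\phi(\sqrt m\,\mathcal A^*(z))\ge c_0d$ on the whole sphere. The claim follows from $\phi\le\sqrt d\,\sigma_k$. ∎

## E Proof of Theorem 2

**Memorization.** By Lemma 2(1), $\chi\to1$, so Theorem 1 applies to every fixed $\eta$. For $t\le\tau_\eta$, it gives $\|W\|_F\le RY/K=o(1)$.

Now let $\alpha_{\rm b}<1$. We have $m=o(d^2)$ and $K=O(n)$, so Lemma 2(4) gives (5) with a constant $c$ independent of $d$. Apply Proposition 2 with arbitrarily small fixed $\eta$. The flow interpolates in finite time, and
$$\sup_{t\ge0}\|W(t)\|_P\le(1+o(1))\,Y/K,\qquad Y/K\le\mathrm{OPT}\le\|W_\infty\|_P. \tag{13}$$
This proves (a).

**Transition.** By Lemma 2(2), we again have $\chi\to1$ and $K=O(n)$. Also $m=o(d^2)$. The same argument gives interpolation in finite time and (13).

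Write $\Gamma=\sum_is_iu_iv_i^\top$, and set
$$X=\frac{W_\infty}{\|W_\infty\|_P},\qquad X'=\frac{\sum_is_i^{Q-1}u_iv_i^\top}{\|\Gamma\|_Q^{Q-1}}.$$
Both have unit $P$-norm, and $\langle\Gamma,X'\rangle=\|\Gamma\|_Q$. Since $\langle\Gamma,W_\infty\rangle=Y^2$, (13) gives $\langle\Gamma,X\rangle\ge(1-o(1))\|\Gamma\|_Q$. Therefore $\|(X+X')/2\|_P=1-o(1)$. For $1<P\le2$, the Clarkson–McCarthy inequality (McCarthy, 1967) gives
$$\Big\|\frac{X+X'}2\Big\|_P^Q+\Big\|\frac{X-X'}2\Big\|_P^Q\le1.$$
Hence $\|X-X'\|_F\le\|X-X'\|_P=o(1)$.

Since $\|\Gamma-M\|_{\rm op}\to0$, we have $s_1\to1$, $s_2\to0$ and $\|u_1v_1^\top-M\|_F\to0$. Moreover $\sum_{i\ge2}s_i^{2Q-2}\le s_2^{Q-2}\|\Gamma\|_Q^Q\to0$. So $X'=(1+\beta)^{-(Q-1)/Q}M+o(1)$ in Frobenius norm. Multiplying by $\|W_\infty\|_P=(1+\beta)^{-1/Q}+o(1)$ proves (b).

**Recovery.** It suffices to show that $\tau_\eta<\infty$ and $\|W(\tau_\eta)\|_P=O(1)$. Indeed, $\|M\|_P\le\sqrt r$ for a target of rank $r$, so Lemma 2(3) then gives
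$$\|W(\tau_\eta)-M\|_F^2=|\mathcal A(W(\tau_\eta)-M)|^2+o(1)=\eta^2+o(1).$$
If $M$ has rank one, Lemma 2(3) gives $K\le1+o(1)$ and $\|\Gamma\|_Q\to1$. Thus $\chi\to1$, and Theorem 1 gives both requirements. For general rank, Proposition 3 below bounds $\tau_\eta$ by a constant. The norm bound then follows from (2) and (4). ∎

## F Targets of Higher Rank

For $r>1$, the ratio $\chi$ need not tend to one. We instead follow each signal mode until it has nearly saturated, and add up the loss that these modes remove.

**Proposition 3 (Bounded fitting time).** *In the setting of Theorem 2(c) with $\alpha_{\rm b}<1$, the time $\tau_\eta$ is bounded by a constant depending only on $\eta,L,\theta,\mu_1,\dots,\mu_r$.*

Here $0<\theta<1$, $\kappa>0$ and $P=p/L\in(1,2]$. Constants $C$ do not depend on $d$, $m$ or $\varepsilon$. We use the bases of App. B, in which $\Gamma$ is diagonal, and write
$$F_\ell=-H_\ell=B_\ell^\top(\Gamma-W-E)A_\ell^\top,\qquad E=\mathcal A^*\mathcal A(W)-W.$$
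Lemma 2(3) gives
$$s_i=\mu_i+o(1)\ \ (i\le r),\qquad s_{r+1}=o(1),\qquad \|E\|_{\rm op}\le o(1)\,N(\Theta)^L. \tag{14}$$

### F.1 The update along one mode

The map $\psi$ is not Lipschitz, but it satisfies a Lipschitz bound on the row and column of an active mode. Write
$$\hat X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad \hat e_i=\frac1{\sqrt2}\begin{pmatrix}e_i\\e_i\end{pmatrix}.$$
The vector $\hat X\hat e_i$ lists column $i$ and row $i$ of $X$. Also $\widehat{\psi(X)}=\psi(\hat X)$, where on the right $\psi(x)=\operatorname{sign}(x)|x|^\theta$ acts on eigenvalues. If $X_0$ is diagonal with $i$-th entry $v>0$, then $\hat X_0\hat e_i=v\hat e_i$, and the spectral theorem gives
$$\big(\psi(\hat X)-\psi(\hat X_0)\big)\hat e_i=\varphi_v(\hat X)\,(\hat X-\hat X_0)\hat e_i,\qquad \varphi_v(x)=\frac{\psi(x)-\psi(v)}{x-v}. \tag{15}$$

We have $0<\varphi_v\le2v^{\theta-1}$. For $x\ge0$ this follows from concavity, and for $x<0$ from $|x|^\theta+v^\theta\le2(|x|+v)^\theta$. The function $\varphi_v(x)$ is jointly continuous for $v>0$. Polynomial approximation therefore shows that $(v,X)\mapsto\varphi_v(\hat X)$ is uniformly continuous in operator norm, with a modulus independent of $d$, when $X$ is bounded and $v$ lies in a compact subset of $(0,\infty)$.

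### F.2 Stability of the extremal direction

Let $w_i=s_i^{\theta/\kappa}$ and $v_i=w_i^{1/\theta}$ for $i\le r$, and let $w_i=v_i=0$ for $i>r$. Let $\Theta^\star$ have all layers equal to $\operatorname{diag}(w_i)$, and let $\Gamma_r=\operatorname{diag}(s_1,\dots,s_r,0,\dots,0)$. At $\Theta^\star$, each layer gradient of $\langle\Gamma_r,W\rangle$ equals $F^\star=\operatorname{diag}(v_i)$.

Let $\Pi$ set the lower right $(d-r)\times(d-r)$ block of every layer to zero. Matrices in its range have rank at most $2r$, so their Frobenius and operator norms are comparable. We define two symmetric operators on this range:

- $\mathcal H$ is the Hessian of $\langle\Gamma_r,W\rangle$ at $\Theta^\star$, compressed by $\Pi$.
- $\mathcal D$ acts on each layer by $\widehat{\mathcal DX}\,\hat e_i=\varphi_{v_i}(\hat F^\star)\hat X\hat e_i$ for $i\le r$.

Explicitly, $\mathcal D$ multiplies the symmetric and antisymmetric parts of entry $(i,j)$ by
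$$\frac{w_i-w_j}{v_i-v_j}\qquad\text{and}\qquad\frac{w_i+w_j}{v_i+v_j},$$
where the first ratio is $\theta v_i^{\theta-1}$ if $v_i=v_j$. Since $\min(i,j)\le r$, these numbers lie in $[1/C,C]$. Thus $\|\Delta\|_{\mathcal D}=\langle\Delta,\mathcal D^{-1}\Delta\rangle^{1/2}$ is comparable to the Frobenius norm. We claim that
$$\langle\Delta,\mathcal H\Delta\rangle\le\|\Delta\|_{\mathcal D}^2. \tag{16}$$

By (2) and Young's inequality,
$$\frac1p\sum_\ell\|W_\ell\|_p^p-\langle\Gamma_r,W\rangle\ge\frac{(N^L)^P}{P}-\|\Gamma_r\|_QN^L\ge-\frac{\|\Gamma_r\|_Q^Q}{Q}.$$
Equality holds at $\Theta^\star$, because $w_i^p=s_iw_i^L=s_i^Q$ for $i\le r$. The gradient of $\|X\|_p^p/p$ is $\psi^{-1}(X)$. Identity (15), applied to $\psi^{-1}$, shows that its compressed derivative at $\operatorname{diag}(w_i)$ is $\mathcal D^{-1}$. So (16) is the second order condition at this minimum.

### F.3 Proof of Proposition 3

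We choose a small $\zeta>0$, then a smaller $\xi>0$, then a small time $t_0\le1$ and a large $T\ge1$. None of these depends on $d$, $m$ or $\varepsilon$.

**Reference modes.** For $i\le r$, let $\bar\sigma_i=a_i^{L-1}b_i$, where now
$$\dot a_i=\big((s_i-\bar\sigma_i)a_i^{L-2}b_i\big)^\theta,\qquad \dot b_i=\big((s_i-\bar\sigma_i)a_i^{L-1}\big)^\theta,\qquad a_i(0)=\varepsilon,\quad b_i(0)=0.$$
A mode stops when $\bar\sigma_i=s_i$. Let $\bar\Theta$ have hidden layers $\operatorname{diag}(a_1,\dots,a_r,0,\dots,0)$ and last layer $\operatorname{diag}(b_1,\dots,b_r,0,\dots,0)$. Its layers move with velocity $\psi(\bar F_\ell)$, where $\bar F_\ell=\bar B_\ell^\top(\Gamma-\bar W)\bar A_\ell^\top$ is diagonal.

The difference $a_i^{1+\theta}-b_i^{1+\theta}$ is conserved, so $b_i\le a_i$. Integrating the two equations gives
$$\big((s_i-\bar\sigma_i(t))^\theta\kappa t\big)^{1/\kappa}\le b_i(t)\le a_i(t)\le(\varepsilon^\kappa+s_i^\theta\kappa t)^{1/\kappa}. \tag{17}$$
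Put $h(t)=(\kappa t)^{1/\kappa}$, so that $\dot h=h^{\theta(L-1)}$, and put $t_1=T\varepsilon^\kappa$. By (17), we can arrange that on $[t_1,t_0]$ we have $h^L\le\xi$, and that each layer of $\bar\Theta/h$ is within $\zeta$ of $\operatorname{diag}(w_i)$.

**Birth of the signal modes.** Write $\Theta=\bar\Theta+\Delta+J$, where $\Delta=\Pi(\Theta-\bar\Theta)$ and $J$ consists of the lower right blocks. Let $\delta=\|\Delta\|_{\mathcal D}/h$. The operator norm of a tuple means the maximum over its layers. We show that $\delta(t_0)=o(1)$.

Estimate (7) applies to $\Theta$. It also applies to the reference, which solves an $r\times r$ problem with $\mathcal A^*\mathcal A$ equal to the identity. Hence $\delta(t_1)=O(\varepsilon^L)$, with a constant depending on the data. By (7) and $s_{r+1}=o(1)$, we also have $\|J(t_1)\|_{\rm op}\le2\varepsilon\le\zeta h(t_1)/2$ for large $T$.

For small $\varepsilon$, we have $N(\Theta(0))\le\varepsilon d^{1/p}\le t_1^{1/(1+\theta)}$. So (4) and (14) give
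$$\|E(t)\|_{\rm op}\le o(1)\,t^{L/(1+\theta)}\le o(1)\,t\qquad\text{on }[t_1,t_0]. \tag{18}$$

Consider the maximal subinterval of $[t_1,t_0]$, starting at $t_1$, on which $\delta\le\xi$ and $\|J\|_{\rm op}\le\zeta h$. There $\Theta/h$ is within $C\zeta$ of $\Theta^\star$ in operator norm. Likewise $F_\ell/h^{L-1}$ and $\bar F_\ell/h^{L-1}$ are within $C\zeta$ of $F^\star$. We improve both assumed bounds.

*The block $J$.* Let $z$ be a unit vector supported on the last $d-r$ coordinates. The tuple $\bar\Theta+J$ is block diagonal, so
$$|F_\ell z|\le Ch^{L-1}\big(s_{r+1}+\delta+h^L+\|E\|_{\rm op}\big)\le C\xi h^{L-1}.$$
Jensen's inequality gives $|\psi(F_\ell)z|^2=z^\top(F_\ell^\top F_\ell)^\theta z\le|F_\ell z|^{2\theta}$. Therefore $\|\dot J\|_{\rm op}\le(C\xi)^\theta\dot h\le\zeta\dot h/2$ for small $\xi$. This gives $\|J\|_{\rm op}\le\zeta h/2$.

*The deviation $\Delta$.* If $\Delta$ and $E$ were zero, block diagonality would give $\Pi F=\bar F$. Apply the mean value formula to the polynomial map $\Theta\mapsto(B_\ell^\top(\Gamma-W)A_\ell^\top)_\ell$, between $\bar\Theta+J$ and $\Theta$. This yields
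$$\Pi(F-\bar F)=h^{L-2}\big(\mathcal H\Delta+O(\zeta\|\Delta\|_{\mathcal D}+h\|E\|_{\rm op})\big).$$
Now apply (15) for each $i\le r$, using the homogeneity of $\psi$ and the uniform continuity from App. F.1. We obtain
$$\dot\Delta=\frac{\dot h}{h}\big(\mathcal D\mathcal H\Delta+\mathcal R\big),\qquad \|\mathcal R\|_{\mathcal D}\le\omega(\zeta)\|\Delta\|_{\mathcal D}+Ch\|E\|_{\rm op},$$
where $\omega(\zeta)\to0$ as $\zeta\to0$, independently of $d$.

Choose $\zeta$ so that $\omega(\zeta)\le\kappa/2$. Since $\dot h/h=1/(\kappa t)$, (16) and (18) give $t\dot\delta\le\delta/2+o(1)\,t$. Consequently,
$$\delta(t)\le\delta(t_1)\sqrt{t/t_1}+o(1)\,t=O(\varepsilon^{L-\kappa/2})+o(1).$$
Both assumed bounds have improved, so the subinterval is all of $[t_1,t_0]$. Since $\varepsilon\to0$ is taken first, $\delta(t_0)=o(1)$.

**Saturation of the signal modes.** From here on, constants may also depend on $\zeta$ and $t_0$. Let $T_i$ be the time at which $\bar\sigma_i=(1-\zeta)s_i$. By (17), $t_0<T_i\le C$, and $(\bar F_\ell)_{ii}\ge1/C$ on $[t_0,T_i]$. By (4) and (14), up to time $T_{\max}=\max_iT_i$ all layers have operator norm at most $C$, and $\|E\|_{\rm op}=o(1)$.

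Fix $i\le r$. Let $D_i(t)$ be the largest Euclidean norm of row $i$ or column $i$ of a layer of $\Theta-\bar\Theta$. Every layer and its transpose map $e_i$ to the reference multiple of $e_i$, up to an error of at most $D_i$. Also $\Gamma e_i=s_ie_i$. Hence row $i$ and column $i$ of $F_\ell-\bar F_\ell$ have norm at most $CD_i+o(1)$.

By (15) and the bound on $\varphi_v$, we get $\dot D_i\le CD_i+o(1)$ on $[t_0,T_i]$. Since $D_i(t_0)=o(1)$, Grönwall's inequality gives
$$(F_\ell)_{ii}=(\bar F_\ell)_{ii}+o(1)\qquad\text{on }[t_0,T_i].$$
This step uses only boundedness of the other modes, so it remains valid after some of them have saturated.

**The total decrease of the loss.** A Schatten norm dominates the corresponding norm of the diagonal. Thus (3) gives
$$-\dot{\mathcal L}\ge\sum_{i\le r}\sum_\ell|(F_\ell)_{ii}|^{1+\theta}.$$
For the reference, $\sum_\ell(\bar F_\ell)_{ii}^{1+\theta}=-\frac{d}{dt}(s_i-\bar\sigma_i)^2/2$. Integrate the term for mode $i$ over $[t_0,T_i]$ only. Using $Y^2\to1$ and $\sum_{i\le r}s_i^2\to1$, we find
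$$\rho(T_{\max})^2\le Y^2-\sum_{i\le r}\big[(s_i-\bar\sigma_i(t_0))^2-\zeta^2s_i^2\big]+o(1)\le\zeta^2+2\sum_{i\le r}s_i\bar\sigma_i(t_0)+o(1).$$
By (17), the right side is below $\eta^2/2$ when $\zeta$ and $t_0$ are small enough. Therefore $\tau_\eta\le T_{\max}\le C$. ∎
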